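\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[titletoc,title]{appendix}
\usepackage[left=2.6cm,right=2.6cm,top=2.5cm,bottom=2.5cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}

\title{\large\textbf{Uniqueness and admissibility of minimax estimators of loss}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an observable $X=\theta+Z$ in $\R^d$, we consider estimating the loss $L$ incurred by $X$ as an estimator of $\theta$. Allard and Marchand showed, for normal models and several scale invariant second-stage losses, that a constant estimator of $L$ is minimax, and they asked how its admissibility depends on $d$. We give a necessary and sufficient condition for this estimator to be the only minimax estimator. The condition is the divergence of an explicit integral. When it fails, we construct a minimax estimator with strictly smaller risk at every $\theta$.

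The result covers all spherically symmetric densities, all increasing functions of squared error at the first stage, and general second-stage losses. For the losses of Allard and Marchand, no moment condition is needed beyond finiteness of the risk. In normal models with a first-stage loss of subexponential growth, the constant is unique minimax if and only if $d\leq 4$, whether or not the variance is known. Without the growth condition, it can be inadmissible even for $d=1$.
\end{abstract}

\section{Introduction}

A point estimate is more useful when it comes with a report of its accuracy. In loss estimation, the report is an estimate $\hat L$ of the incurred first-stage loss $L$, and it is judged by a second-stage loss $W(L,\hat L)$. In a location model the natural report is a constant, and one would like to know whether the data can be used to improve on it.

\cite{Johnstone1988} settled the case $X\sim N_d(\theta,I_d)$, $L=\|X-\theta\|^2$, $W=(\hat L-L)^2$: the constant $d$ is minimax, and it is admissible exactly when $d\leq4$. The same threshold was found for reporting the coverage of the usual confidence ball \citep{BrownHwang1990,RobertCasella1994}. \cite{Lele1993} proved admissibility results in exponential families. Improved estimators for $d\geq5$ were obtained for spherically symmetric models by \cite{FW1995}, for general functions of $\|X-\theta\|^2$ by \cite{FL2008}, and for an unknown variance by \cite{WanZou2004}. These papers use squared error at the second stage. The survey by \cite{FW2012} suggests a Stein-type loss as an alternative, and \cite{Rukhin1988} studies losses that evaluate both stages together.

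Our starting point is the minimax theorem of \citet[Theorem 4]{AM2023}. For $X\sim N_d(\theta,\sigma^2I_d)$, $L=\beta(\|X-\theta\|^2/\sigma^2)$ with $\beta$ strictly increasing and absolutely continuous, and the entropy-type loss
\[
W(L,\hat L)=\rho_m(\hat L/L),\qquad \rho_m(y)=y^m-m\log y-1,\quad m\neq0,
\]
it states that the generalized Bayes estimator $\hat L_0\equiv(\E L^{-m})^{-1/m}$ is minimax. Their Theorem 5 and Corollary 1 treat three further losses and an unknown $\sigma^2$. They leave open whether $\hat L_0$ is admissible, and how the answer depends on $d$.

We strengthen their theorem by determining exactly when $\hat L_0$ is the only minimax estimator. Write $Z=(X-\theta)/\sigma$, and let $\psi(Z)$ be the derivative of $W(L,\hat L)$ with respect to $\log\hat L$ at $\hat L_0$. For $\rho_m$, this is a multiple of $L^{-m}-\E L^{-m}$. Theorem \ref{thm:main} shows that $\hat L_0$ is unique minimax, or equivalently admissible, if and only if
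\begin{equation}\label{test}
\int_{\|\xi\|<1}\frac{d\xi}{\Lambda(\xi)^2}=\infty,\qquad\text{where }\ \Lambda(\xi)=\E\big\{|\psi(Z)|\,(1-\cos\xi^\top Z)\big\}.
\end{equation}
This holds with no addition to the hypotheses of Allard and Marchand. It remains true for every spherically symmetric density, for some non-spherical problems, and for second-stage losses that need not be convex or smooth.

In normal models with $m>0$, condition (\ref{test}) reduces to $d\leq4$ for every $\beta$. The threshold $4$ is not universal, however. Under $\rho_{-1}$ there are losses $\beta$ for which $\hat L_0$ is inadmissible in the univariate normal model. For the bivariate Cauchy model, the answer changes with the second-stage loss.

The link between admissibility and differential inequalities goes back to \cite{Brown1971,Brown1979}. In Johnstone's problem the relevant inequality is, after rescaling, $-\Delta u\geq u^2$. Our problems have in general no unbiased estimator of risk, and too few moments for an expansion in $Z$. We show that inadmissibility is nevertheless equivalent to the solvability of an inequality of the same form, with the generator of a random walk in place of $\Delta$.

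Section \ref{sec:prelim} states the assumptions and verifies them for the losses of interest. Section \ref{sec:priors} constructs priors adapted to the tails of the problem and bounds the posterior expected loss. Section \ref{sec:minimax} contains the main result, followed by applications to normal models with known or unknown variance, and to Cauchy and Gamma models. Two analytic lemmas are proved in the Appendix.

\section{Definitions and preliminaries}\label{sec:prelim}

Let $X=\theta+Z$, where $\theta\in\R^d$ is unknown and $Z$ has a known Lebesgue density $f$. The first-stage loss is $L=\ell(Z)$ with $\ell\geq0$ measurable. An estimator is a measurable function $\hat L(X,V)$ with values in $[0,\infty]$, where $V$ is independent of $Z$ and has a law free of $\theta$. The variable $V$ accounts for randomization and for independent residuals. The risk is $R(\theta,\hat L)=\E_\theta W(L,\hat L)$. Estimators that agree almost surely for all $\theta$ are identified.

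We identify integrable functions with signed measures, and write $|F|$ and $\|F\|_1$ for the total variation measure and norm of $F$. The letter $C$ denotes a positive constant that may change from line to line, and $a\asymp b$ means that $a/b$ is bounded away from $0$ and $\infty$.

For a constant estimator $\hat L_0\equiv c\in(0,\infty)$, set
\[
w(z,t)=W\big(\ell(z),ce^t\big)\quad(-\infty\leq t\leq\infty),\qquad \bar R=\E\, w(Z,0).
\]

\begin{definition}\label{def:regular}
The problem is \emph{regular} if $w$ is measurable and the following hold.
\begin{enumerate}
\item[(A1)] Almost surely, $w(Z,\cdot)$ is continuous from $[-\infty,\infty]$ to $[0,\infty]$. Moreover $\bar R<\E\, w(Z,t)$ for all $t\neq0$.
\item[(A2)] There are functions $\psi$ and $v\geq0$ with $\E\{|\psi(Z)|+v(Z)\}<\infty$, and positive constants $b,B,M,\tau$, such that for $|t|\leq\tau$ we have $\E\, w(Z,t)\geq\bar R+bt^2$, and the remainder $r(z,t)=w(z,t)-w(z,0)-t\psi(z)$ satisfies
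\[
\E\Big\{\sup_{|s|\leq|t|}|r(Z,s)|\,;\ \|Z\|\leq M\Big\}\leq Bt^2,\qquad |r(z,t)|\leq v(z)t^2\ \text{ for }\|z\|>M.
\]
\end{enumerate}
\end{definition}

Condition (A1) says that $c$ is the unique best constant, so that $\hat L_0$ is generalized Bayes for the uniform prior. Condition (A2) says that this minimum is nondegenerate. The two bounds on $r$ hold whenever $|r(z,t)|\leq v(z)t^2$ for all $z$; the weaker form allows losses with a corner. Since $t=0$ is a minimum, $\E\psi(Z)=0$, and hence $\E\, r(Z,t)\geq bt^2$ for $|t|\leq\tau$. We write
\[
k=\psi f,\qquad\text{so that }\int k=0 .
\]

\begin{definition}
A regular problem is \emph{symmetric} if $k$ is even and, for some $M$,
\[
k(z)\leq0\ \text{ for }\|z\|>M,\qquad \Sigma=-\int_{\|z\|\leq M}zz^\top k(z)\,dz\ \text{ is positive definite.}
\]
It is \emph{radial} if $k$ is a function of $\|z\|$ that is not almost everywhere zero, and there is $r_0>0$ with $k\geq0$ on $\{\|z\|<r_0\}$ and $k\leq0$ on $\{\|z\|>r_0\}$.
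\end{definition}

Both (A2) and symmetry persist when $M$ is increased (with a larger $B$), so we use the same $M$ in both. A radial problem is symmetric. Indeed, $\Sigma$ is then a multiple of $I_d$ with trace
\[
\int_{\|z\|\leq M}\big|\|z\|^2-r_0^2\big|\,|k(z)|\,dz-r_0^2\int_{\|z\|\leq M}k(z)\,dz .
\]
As $M\to\infty$, the first term increases to a limit in $(0,\infty]$ and the second tends to $0$.

\begin{example}\label{ex:table}
Besides $\rho_m$, \cite{AM2023} use the losses $\rho(\hat L/L)$ with
\[
\rho_A(y)=(y^m-1)^2,\qquad \rho_B(y)=\tfrac12(y+y^{-1}-2),\qquad \rho_C(y)=(\log y)^2.
\]
Table \ref{tab} lists these, squared error, and Rukhin's loss with the first-stage estimator held fixed. Suppose that $L>0$ almost surely and that some constant in $(0,\infty)$ has finite risk. Then the moments defining $c$ are finite. Taylor's formula gives $|r(z,t)|\leq v(z)t^2$ for $|t|\leq1$, and in each row $|\psi|+v\leq C\{1+w(\cdot,0)\}$. Together with the last column, this shows that the problem is regular.

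\begin{table}[ht]
\centering\small
\caption{Six second-stage losses, with $Y=c/L$ and $v$ given up to a constant factor}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lllll@{}}
\hline
$W$ & $c$ & $\psi$ & $v$ & $\E\, w(Z,t)-\bar R$\\
\hline
$\rho_m$ & $(\E L^{-m})^{-1/m}$ & $m(Y^m-1)$ & $Y^m$ & $e^{mt}-1-mt$\\
$\rho_A$ & $(\E L^{-m}/\E L^{-2m})^{1/m}$ & $2mY^m(Y^m-1)$ & $Y^m+Y^{2m}$ & $(e^{mt}-1)^2\,\E Y^{2m}$\\
$\rho_B$ & $(\E L/\E L^{-1})^{1/2}$ & $(Y-Y^{-1})/2$ & $Y+Y^{-1}$ & $(\cosh t-1)\,\E Y$\\
$\rho_C$ & $\exp(\E\log L)$ & $2\log Y$ & $1$ & $t^2$\\
$(\hat L-L)^2$ & $\E L$ & $2c(c-L)$ & $1+L$ & $c^2(e^t-1)^2$\\
$(L+\hat L)/\hat L^{1/2}$ & $\E L$ & $(c-L)/(2\sqrt c)$ & $1+L$ & $2\sqrt c\,(\cosh\frac t2-1)$\\
\hline
\end{tabular}
\end{table}

Suppose further that $f$ is spherically symmetric and $L=\beta(\|Z\|^2)$, with $\beta\geq0$ strictly increasing. In each row $\psi$ has the sign of $c-L$. Both signs occur with positive probability, because $\E\psi(Z)=0$ and $L\neq c$ almost surely. The problem is therefore radial. For $M>r_0$, the ratio $Y$ is bounded above by a constant less than $1$ on $\{\|z\|>M\}$, and the table gives
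\begin{equation}\label{vpsi}
v(z)\leq C|\psi(z)|\quad\text{for }\|z\|>M .
\end{equation}
\end{example}

\begin{example}\label{ex:other}
The definitions also cover the following situations.
\begin{enumerate}
\item[(I)] With $f$ and $L$ as at the end of Example \ref{ex:table}, take $W=|\log(\hat L/L)|$ and let $c$ be a median of $L$. Assume that $\log L$ is integrable and has a continuous positive density near $\log c$. Then $\psi=\mathrm{sign}(c-L)$ and $0\leq r(Z,t)\leq2|t|\,\I(|\log Y|\leq|t|)$. The problem is regular and radial, with $v=0$ for $M>r_0$ and small $\tau$.
\item[(II)] For spherically symmetric $f$ and the non-coverage indicator $L=\I(\|Z\|>r_0)$, with $0<\E L<1$, the squared error row of Table \ref{tab} applies and the problem is radial.
\item[(III)] Let $Z\sim N_d(0,I_d)$ and $L=\beta(\sum_iq_iZ_i^2)$, with all $q_i>0$ and $\beta\geq0$ strictly increasing. This is the canonical form for a general known covariance matrix and a general positive definite quadratic form. For the losses of Table \ref{tab} other than $\rho_A$, $\psi$ is strictly decreasing in $L$, and so is negative outside a ball. Conditioning on the other coordinates and using the covariance inequality gives $-\E\{\psi(Z)Z_i^2\}\in(0,\infty]$. The matrix $\Sigma$ is diagonal, so the problem is symmetric.
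\end{enumerate}
\end{example}

\section{Priors and posterior expected losses}\label{sec:priors}

Normal priors suffice for the minimaxity proof of \cite{AM2023}. We need priors that are almost unchanged, in the sense of uniform relative error, by convolution with a prescribed measure that may have no moments. The construction uses the geometric series device of \cite{Rubio1984}.

\begin{lemma}\label{lem:prior}
Let $\nu$ be a finite measure on $\R^d$, invariant under $z\mapsto-z$, and set
\[
\varepsilon_n=3\int\min(1,\|z\|/n)\,\nu(dz),
\]
so that $\varepsilon_n\to0$. There are even, bounded, continuous probability densities $\pi_n$, $n\geq1$, such that for all $x$ and $z$:
\begin{enumerate}
\item[\bf(a)] $\pi_n(x)\geq C_d\,n^{-d}e^{-\|x\|/n}$, with $C_d>0$ depending only on $d$;
\item[\bf(b)] $\pi_n(x+z)\leq e^{\|z\|/n}\pi_n(x)$;
\item[\bf(c)] $\int|\pi_n(x-z)-\pi_n(x)|\,\nu(dz)\leq\varepsilon_n\pi_n(x)$.
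\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu_n$ be the restriction of $\nu$ to $\{\|z\|>n\}$, normalized to have mass one; if the restriction vanishes, let $\nu_n=\delta_0$. With $\phi_n$ the probability density proportional to $e^{-\|x\|/n}$, set
\[
\pi_n=\sum_{j\geq0}2^{-j-1}\,\nu_n^{*j}*\phi_n .
\]
The term $j=0$ gives (a), and (b) is inherited from $\phi_n$. By (b), the integrand in (c) is at most $2\|z\|\pi_n(x)/n$ for $\|z\|\leq n$. Shifting the index of summation gives $\nu_n*\pi_n\leq2\pi_n$, so the region $\|z\|>n$ contributes at most $3\nu(\|z\|>n)\pi_n(x)$.
\end{proof}

By part (c), every signed measure $F$ with $|F|\leq\nu$ satisfies
\begin{equation}\label{flat}
|F*\pi_n-F(\R^d)\,\pi_n|\leq\varepsilon_n\pi_n .
\end{equation}
From now on the problem is regular, and $\nu$ is chosen so that
\begin{equation}\label{nu}
\nu(dz)\geq\{w(z,0)+|\psi(z)|+v(z)\}f(z)\,dz .
\end{equation}
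In particular $|k*\pi_n|\leq\varepsilon_n\pi_n$. Write $[t]=\max\{-\tau,\min(t,\tau)\}$. The next lemma compares the unnormalized posterior expected losses of the reports $ce^t$ and $c$.

\begin{lemma}\label{lem:post}
There are $\eta>0$ and $n_0$ such that, for $n\geq n_0$, $x\in\R^d$ and $t\in[-\infty,\infty]$,
\begin{equation}\label{post}
\E\big[\{w(Z,t)-w(Z,0)\}\,\pi_n(x-Z)\big]\ \geq\ [t]\,(k*\pi_n)(x)+\eta\,[t]^2\pi_n(x).
\end{equation}
\end{lemma}
\begin{proof}
For $|t|\leq\tau$, the left side equals $t(k*\pi_n)(x)+\E\{r(Z,t)\pi_n(x-Z)\}$. By (A2) and Lemma \ref{lem:prior},
\begin{align*}
\E\{r(Z,t)\pi_n(x-Z)\}&\geq\pi_n(x)\,\E\, r(Z,t)-\E\big\{|r(Z,t)|\,|\pi_n(x-Z)-\pi_n(x)|\big\}\\
&\geq t^2\pi_n(x)\big\{b-B(e^{M/n}-1)-\varepsilon_n\big\}.
\end{align*}
This is at least $\frac b2t^2\pi_n(x)$ for large $n$.

For the remaining values of $t$, consider the sets
\[
O_j=\big\{t\in[-\infty,\infty]:\ \E\{w(Z,t);\|Z\|\leq j\}>\bar R+3/j\big\},\qquad j\geq1.
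\]
They increase with $j$ and are open by Fatou's lemma. By (A1) and monotone convergence they cover the compact set $\{\tau\leq|t|\leq\infty\}$, so a single $O_j$ contains it. For such $t$, Lemma \ref{lem:prior}(b) and (\ref{flat}) bound the left side of (\ref{post}) below by
\[
\big\{e^{-j/n}(\bar R+3/j)-\bar R-\varepsilon_n\big\}\pi_n(x),
\]
while the right side is at most $(\tau\varepsilon_n+\eta\tau^2)\pi_n(x)$. The result follows with $\eta=\min\{b/2,\,1/(j\tau^2)\}$ and $n_0$ large.
\end{proof}

To any estimator $\hat L$ we attach the bounded functions
\[
g_i(x)=\E\Big(\big[\log\{\hat L(x,V)/c\}\big]^i\Big),\qquad i=1,2,
\]
where the square brackets denote the truncation above. We have $g_1^2\leq g_2$, and $\hat L=\hat L_0$ if $g_2=0$ almost everywhere. Tonelli's theorem, the substitution $x=\theta+Z$, and (\ref{post}) give, for $n\geq n_0$ and all $y\in\R^d$,
\begin{equation}\label{bayes}
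\int\{R(\theta,\hat L)-\bar R\}\,\pi_n(\theta-y)\,d\theta\ \geq\int\big\{g_1(x)(k*\pi_n)(x-y)+\eta\,g_2(x)\pi_n(x-y)\big\}\,dx .
\end{equation}

\section{Minimax findings}\label{sec:minimax}

\subsection{A criterion for uniqueness and admissibility}

Minimaxity follows at once from (\ref{bayes}) and needs no symmetry. It is to be expected from the Hunt--Stein theory \citep{Kiefer1957}, and we record it as a first step.

\begin{theorem}\label{thm:minimax}
In a regular problem, $\hat L_0$ is minimax with minimax risk $\bar R$. Every minimax estimator satisfies $\int g_2\pi_n\leq\varepsilon_n^2/\eta^2$ for $n\geq n_0$.
\end{theorem}
\begin{proof}
Take $y=0$ in (\ref{bayes}). Since $|k*\pi_n|\leq\varepsilon_n\pi_n$ and $\varepsilon_n|g_1|\leq\eta g_2/2+\varepsilon_n^2/(2\eta)$,
\[
\sup_\theta R(\theta,\hat L)-\bar R\ \geq\ \frac\eta2\int g_2\pi_n-\frac{\varepsilon_n^2}{2\eta}.
\]
Both assertions follow, because $\varepsilon_n\to0$ and $\hat L_0$ has constant risk $\bar R$.
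\end{proof}

Now suppose that the problem is symmetric. Let $\gamma$ be the $N_d(0,\Sigma)$ density, and define
\begin{equation}\label{gen}
q=|k|\,\I(\|z\|>M),\qquad \mu=\gamma+q,\qquad \A=\|\mu\|_1\delta_0-\mu .
\end{equation}
Thus $(\A*u)(x)=\int\{u(x)-u(x-z)\}\mu(z)\,dz$, and $-\A$ generates a symmetric random walk in continuous time. Convolution with $\A$ obeys a maximum principle, which convolution with $k$ need not do. The first of the next two lemmas lets us pass from one to the other. Both are proved in the Appendix.

\begin{lemma}\label{lem:factor}
There is an even, finite signed measure $F$ with $F(\R^d)=1$ and $k=\A*F$.
\end{lemma}

\begin{lemma}\label{lem:LE}
The inequality
\begin{equation}\label{LE}
\A*u\geq u^2\quad\text{on }\R^d
\end{equation}
has a bounded continuous solution $u\not\equiv0$ if and only if the integral in (\ref{test}) is finite. Every such solution is strictly positive.
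\end{lemma}

Here is our main result.

\begin{theorem}\label{thm:main}
In a symmetric problem, and in particular in a radial one, the following are equivalent:
\begin{enumerate}
\item[\bf(a)] $\hat L_0$ is the unique minimax estimator of $L$;
\item[\bf(b)] $\hat L_0$ is admissible;
\item[\bf(c)] condition (\ref{test}) holds.
\end{enumerate}
When they fail, there is a continuous estimator $\hat L(X)$, with values in $(0,c)$, such that $R(\theta,\hat L)<\bar R$ for all $\theta$.
\end{theorem}
\begin{proof}
An estimator that dominates $\hat L_0$ is minimax, so (a) implies (b).

For the other implications, take $F$ from Lemma \ref{lem:factor} and choose $\nu$ to satisfy both (\ref{nu}) and $\nu\geq|F|$. Fix $n\geq n_0$ with $\varepsilon_n\leq1/2$, and put $\pi=\pi_n$ and $\tilde\pi=F*\pi$. By (\ref{flat}), $\tilde\pi$ is an even probability density, and
\begin{equation}\label{key}
\tfrac12\pi\leq\tilde\pi\leq\tfrac32\pi,\qquad k*\pi=\A*\tilde\pi .
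\end{equation}

\emph{(c) implies (a).} Suppose that $\hat L\neq\hat L_0$ is minimax. The left side of (\ref{bayes}) is nonpositive for all $y$, so that
\[
k*\pi*g_1+\eta\,\pi*g_2\leq0 .
\]
The function $U=-\tilde\pi*g_1$ is bounded and continuous. By (\ref{key}), $\A*U\geq\eta\,\pi*g_2$. The right side is positive, since $\pi>0$ and $g_2$ is not almost everywhere zero; hence $U\not\equiv0$. Jensen's inequality and (\ref{key}) give
\[
U^2\leq\tilde\pi*g_1^2\leq\tfrac32\,\pi*g_2\leq\frac{3}{2\eta}\,\A*U .
\]
Thus $u=2\eta U/3$ is a nonzero solution of (\ref{LE}), and (c) fails by Lemma \ref{lem:LE}.

\emph{(b) implies (c), and the final assertion.} Suppose that (c) fails, and let $u>0$ be a bounded continuous solution of (\ref{LE}). Put $U=\pi*u$ and $G=\pi*u^2$, so that $0<U^2\leq G$. Consider
\[
\hat L(X)=c\,e^{-\epsilon U(X)},\qquad\text{with }0<\epsilon\, e^M\sup u\leq\tau .
\]
Since $k$ is even,
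\[
R(\theta,\hat L)-\bar R=-\epsilon\,(k*U)(\theta)+\E\, r\big(Z,-\epsilon U(\theta+Z)\big).
\]
For the linear term, (\ref{key}) and (\ref{LE}) give $k*U=\tilde\pi*(\A*u)\geq G/2$.

For the remainder, Lemma \ref{lem:prior}(b) gives $U(\theta+z)\leq e^MU(\theta)$ when $\|z\|\leq M$. By (A2), the event $\|Z\|\leq M$ therefore contributes at most $Be^{2M}\epsilon^2G(\theta)$. By (A2), (\ref{nu}) and (\ref{flat}), its complement contributes at most
\[
\epsilon^2(\nu*G)(\theta)=\epsilon^2(\nu*\pi*u^2)(\theta)\leq\epsilon^2(\|\nu\|_1+1)\,G(\theta).
\]
Consequently
\[
R(\theta,\hat L)-\bar R\leq-\epsilon\,G(\theta)\Big\{\tfrac12-\epsilon\big(Be^{2M}+\|\nu\|_1+1\big)\Big\},
\]
which is negative for all $\theta$ once $\epsilon$ is small enough.
\end{proof}

\begin{remark}
Up to a constant factor, $\Lambda$ is one minus the characteristic function of the density $|k|/\|k\|_1$. With $\Lambda^{-1}$ in place of $\Lambda^{-2}$, condition (\ref{test}) would be the Chung--Fuchs test for recurrence of the random walk with this step density. The square makes it a test of whether the smoothed Green function of the walk fails to be square integrable. This explains why the usual critical dimension for loss estimation is $4$, twice the one for recurrence.
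\end{remark}

The criterion is easy to apply in terms of moments or tails.

\begin{corollary}\label{cor:tails}
Consider a symmetric problem.
\begin{enumerate}
\item[\bf(a)] If $d\geq5$, then $\hat L_0$ is inadmissible.
\item[\bf(b)] If $d\leq4$ and $\E\{|\psi(Z)|\,\|Z\|^{d/2}\}<\infty$, then $\hat L_0$ is unique minimax.
\item[\bf(c)] Suppose that the problem is radial and that, for some $\alpha\in(0,2)$ and $\zeta\in\R$,
\[
T(s):=\E\{|\psi(Z)|;\|Z\|>s\}\asymp s^{-\alpha}(\log s)^\zeta\quad\text{as }s\to\infty .
\]
Then $\hat L_0$ is unique minimax if and only if either $d<2\alpha$, or $d=2\alpha$ and $\zeta\leq1/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The function $\Lambda$ is continuous and positive away from $0$, so only small $\xi$ matter. Since $1-\cos y\geq y^2/3$ for $|y|\leq1$, we have $\Lambda(\xi)\geq\xi^\top\Sigma\xi/3$ for $\|\xi\|\leq1/M$, which gives (a). For $d\leq4$ we have $1-\cos y\leq2|y|^{d/2}$, so that $\Lambda(\xi)\leq C\|\xi\|^{d/2}$ under the assumption of (b), and (\ref{test}) holds.

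For (c), put $s=1/\|\xi\|$. For large $s$,
\[
\Lambda(\xi)\leq2\,\E\big\{|\psi(Z)|\min(1,\|Z\|^2/s^2)\big\}=\frac4{s^2}\int_0^s yT(y)\,dy\leq C\,T(s).
\]
By spherical symmetry of $k$, for $0<\delta<1$,
\[
\Lambda(\xi)\geq\frac{1}{3ds^2}\,\E\big\{|\psi(Z)|\,\|Z\|^2;\|Z\|\leq s\big\}\geq\frac{\delta^2}{3d}\{T(\delta s)-T(s)\}.
\]
For a sufficiently small fixed $\delta$, we have $T(\delta s)\geq2T(s)$ for all large $s$. Hence $\Lambda(\xi)\asymp T(s)$, and (\ref{test}) becomes $\int^\infty s^{2\alpha-d-1}(\log s)^{-2\zeta}ds=\infty$.
\end{proof}

\subsection{Normal models}

We return to the setting of Theorems 4 and 5 of \cite{AM2023}. When $\sigma$ is known, division by $\sigma$ reduces it to that of Section \ref{sec:prelim}.

\begin{corollary}\label{cor:normal}
Let $X\sim N_d(\theta,\sigma^2I_d)$ with $\sigma^2$ known, and let $L=\beta(\|X-\theta\|^2/\sigma^2)$ with $\beta\geq0$ strictly increasing. Let $W$ be a loss of Table \ref{tab} for which $\hat L_0$ exists and has finite risk. Then $\hat L_0$ is minimax. It is unique minimax if (\ref{test}) holds, and inadmissible otherwise. Condition (\ref{test}) always fails for $d\geq5$, and it is equivalent to $d\leq4$ in each of the following cases:
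\begin{enumerate}
\item[\bf(i)] $W$ is $\rho_m$ or $\rho_A$ with $m>0$, or $\rho_C$, or squared error, and $\beta$ is arbitrary;
\item[\bf(ii)] $W$ is any loss of Table \ref{tab}, and $\log\beta(s)=o(s)$ as $s\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
The problem is radial by Example \ref{ex:table}, so it remains only to check the moment condition of Corollary \ref{cor:tails}(b). For $\rho_m$ and $\rho_A$ with $m>0$, $\psi$ is bounded on $\{\|z\|>r_0\}$. For $\rho_C$ and squared error, $\psi^2$ is a multiple of $w(\cdot,0)$, and the Cauchy--Schwarz inequality applies. In case (ii), $|\psi|$ is bounded on $\{\|z\|>r_0\}$ by a multiple of a power of $L$, hence by $Ce^{\|z\|^2/4}$.
\end{proof}

\begin{example}\label{ex:heavy}
The growth condition in (ii) cannot be dropped. Take the loss $\rho_{-1}$, for which $\hat L_0=\E L$ is the unbiased estimator. For $0<\alpha<2$, let
\[
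\beta(s)=e^{s/2}(d+\alpha+s)^{-(d+\alpha)/2}.
\]
This function is smooth and strictly increasing on $[0,\infty)$, and both $\E L$ and $\E|\log L|$ are finite. All the hypotheses of \citet[Theorem 4]{AM2023} are thus met. Since $|k(z)|\asymp\|z\|^{-d-\alpha}$ at infinity, Corollary \ref{cor:tails}(c) shows that $\hat L_0$ is admissible if and only if $d\leq2\alpha$. For $\alpha<1/2$ it is inadmissible already when $d=1$. Taking $\alpha$ just below $d/2$ shows that the exponent $d/2$ in Corollary \ref{cor:tails}(b) cannot be lowered for any $d\leq4$.
\end{example}

\subsubsection{Unknown $\sigma^2$}

For $d\geq5$ there is a simple improvement that does not require knowledge of the scale. Its form is modelled on the correction of \cite{Johnstone1988}, which is proportional to $\|X\|^{-2}$.

\begin{theorem}\label{thm:explicit}
Consider a radial problem satisfying (\ref{vpsi}), with $d\geq5$. Suppose that we observe $X=\theta+\sigma Z$ and $S=\sigma^2V$, where $V>0$ is independent of $Z$ and $\E V^2<\infty$. There is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, the estimator
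\begin{equation}\label{explicit}
\hat L_\epsilon(X,S)=c\,\exp\Big(-\frac{\epsilon S}{S+\|X\|^2}\Big)
\end{equation}
of $L=\ell(Z)$ has risk strictly less than $\bar R$ for all $(\theta,\sigma)$. The choice $V=1$ covers a known $\sigma$.
\end{theorem}
\begin{proof}
By scale invariance take $\sigma=1$, and increase $M$ so that $M\geq\max(1,2r_0)$. Put $u_s(x)=s/(s+\|x\|^2)$ and $Q=1+\|\theta\|^2$. Let $\M_\varrho h$ be the mean of $h$ over the sphere with centre $\theta$ and radius $\varrho$. We compare both terms of the risk difference with
\[
J(\theta)=\int|k(z)|\,\frac{\big|\|z\|^2-r_0^2\big|}{(Q+r_0^2)(Q+\|z\|^2)}\,dz\ \geq\ \frac{J(0)}{Q^2}>0 .
\]
Constants $C$ below do not depend on $\theta$, $s$ or $\epsilon$.

\emph{The linear term.} Differentiation gives
\[
-\Delta u_s(x)\geq\frac{2(d-4)s}{(s+\|x\|^2)^2}\geq\frac{2(d-4)\min(s,1/s)}{(1+\|x\|^2)^2}.
\]
By the divergence theorem, $\frac{d}{d\varrho}\M_\varrho u_s$ equals $\varrho/d$ times the mean of $\Delta u_s$ over the ball with centre $\theta$ and radius $\varrho$. The mean of $1+\|x\|^2$ over this ball is at most $Q+\varrho^2$, so Jensen's inequality yields
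\[
\frac{d}{d\varrho}\M_\varrho u_s\leq-\frac{2(d-4)}{d}\min(s,1/s)\,\frac{\varrho}{(Q+\varrho^2)^2}.
\]
Integrate between $r_0$ and $\|z\|$. Since $k$ is radial, has integral $0$, and changes sign at $r_0$, we obtain
\begin{equation}\label{lin}
\E\{\psi(Z)u_s(\theta+Z)\}=\int k(z)\big(\M_{\|z\|}u_s-\M_{r_0}u_s\big)dz\geq\frac{d-4}{d}\min(s,1/s)\,J(\theta).
\end{equation}

\emph{The remainder.} We first show that
\begin{equation}\label{sphere}
\M_\varrho(u_1^2)\leq\frac{32\varrho^2}{Q(Q+\varrho^2)}\quad\text{for }\varrho\geq1 .
\end{equation}
If $\varrho\leq\|\theta\|/2$, then $u_1\leq4/Q$ on the sphere, and $Q+\varrho^2\leq2Q\varrho^2$. If $\varrho>\|\theta\|/2$, then $Q\leq5\varrho^2$, and $\M_\varrho(u_1^2)\leq\M_\varrho u_1\leq1/Q$ because $u_1\leq1$ is superharmonic. This proves (\ref{sphere}) in both cases.

Let $\epsilon\leq\tau$, and note that $u_s\leq1$ and $u_s\leq\max(1,s)u_1$. For $\|z\|\leq M$ we have $u_1(\theta+z)\leq2(1+M^2)/Q$. Hence (A2), (\ref{vpsi}) and (\ref{sphere}) give
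\begin{align*}
\E\big|r\big(Z,-\epsilon u_s(\theta+Z)\big)\big|
&\leq C\epsilon^2\max(1,s^2)\Big\{\frac1{Q^2}+\int_{\|z\|>M}\frac{|k(z)|\,\|z\|^2}{Q(Q+\|z\|^2)}\,dz\Big\}\\
&\leq C\epsilon^2\max(1,s^2)\,J(\theta).
\end{align*}
The last step uses $Q+r_0^2\leq(1+r_0^2)Q$, and $\|z\|^2-r_0^2\geq\frac34\|z\|^2$ for $\|z\|>M$.

Combining this with (\ref{lin}) and averaging over $s=V$, the risk of $\hat L_\epsilon$ minus $\bar R$ is at most
\[
-\epsilon J(\theta)\Big\{\frac{d-4}{d}\,\E\min(V,1/V)-C\epsilon\,\E\max(1,V^2)\Big\}.
\]
This is negative for all $\theta$ when $\epsilon$ is small.
\end{proof}

We can now strengthen Corollary 1 of \cite{AM2023}.

\begin{corollary}\label{cor:unknown}
Let $X_1,\ldots,X_N$, $N\geq2$, be independent $N_d(\vartheta,\sigma^2I_d)$ with both parameters unknown, and let $L=\beta(N\|\bar X-\vartheta\|^2/\sigma^2)$. In cases (i) and (ii) of Corollary \ref{cor:normal}, $\hat L_0$ is the unique minimax estimator if and only if $d\leq4$. For $d\geq5$ and all $\beta$ and $W$ of that corollary, it is dominated for small $\epsilon$ by (\ref{explicit}), with $X=\sqrt N\bar X$ and $S=\sum_i\|X_i-\bar X\|^2$.
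\end{corollary}
\begin{proof}
For fixed $\sigma$, the residuals $X_i-\bar X$ are independent of $\bar X$ and have a law free of $\vartheta$. They can thus serve as the auxiliary variable of Section \ref{sec:prelim}. By Theorem \ref{thm:minimax}, every estimator has supremum risk at least $\bar R$ for each fixed $\sigma$, so $\hat L_0$ is minimax. Any minimax estimator is then minimax for each fixed $\sigma$, and it equals $\hat L_0$ whenever (\ref{test}) holds. For $d\geq5$, apply Theorem \ref{thm:explicit} with $V\sim\chi^2_{(N-1)d}$.
\end{proof}

\subsection{Cauchy and Gamma models}

\begin{example}[Bivariate Cauchy model]
Let $d=2$, $f(z)\propto(1+\|z\|^2)^{-3/2}$ and $L=\|X-\theta\|^2$. Under $\rho_m$ with $0<m<1$, the risk is finite and $T(s)\asymp s^{-1}$. Under $\rho_C$, the risk is finite and $T(s)\asymp s^{-1}\log s$. By Corollary \ref{cor:tails}(c), the best constant is the unique minimax estimator in the first case and is inadmissible in the second.
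\end{example}

\begin{example}[Gamma model]
Theorem 6 of \cite{AM2023} concerns a Gamma observation $X$ with shape $\alpha$ and rate $\theta$, a first-stage loss $L=\rho_m(\kappa/(\theta X))$ with $\kappa>0$ and $2m<\alpha$, and squared error at the second stage. Here $\log X=-\log\theta+Z$, where $f(z)\propto\exp(\alpha z-e^z)$. The problem is regular by Example \ref{ex:table}. Symmetry is not available, but Theorem \ref{thm:minimax} suffices.

Since $\E\{(1+L^2)|Z|\}<\infty$, we may choose $\nu$ with a finite first moment, and then $\varepsilon_n=O(1/n)$. By Theorem \ref{thm:minimax} and Lemma \ref{lem:prior}(a), every minimax estimator satisfies $\int g_2(x)e^{-|x|/n}dx=O(1/n)$. Hence $g_2=0$ almost everywhere, and their minimax estimator is unique. This last step is the method of \cite{Blyth1951}.
\end{example}

\section{Concluding remarks}

In symmetric location problems, the single integral (\ref{test}) decides whether the constant report is the only minimax estimator of loss or can be improved at every parameter value. For the normal models of \cite{AM2023} with known variance, this settles the admissibility of their minimax estimators for every dimension and every first-stage and second-stage loss that they allow.

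Some questions remain. With an unknown variance, our results do not decide the case where $d\leq4$ and (\ref{test}) fails, as can happen in Example \ref{ex:heavy}. We have not optimized the constant $\epsilon$ in the improved estimators, and we do not claim that these estimators are admissible. It would be of interest to find generalized Bayes improvements, and a criterion for kernels $k$ that are not even.

\begin{appendices}
\section{}

We use the notation of (\ref{gen}). For $t\geq0$, let
\[
P_t=e^{-t\|\mu\|_1}\sum_{j\geq0}\frac{t^j}{j!}\,\mu^{*j}.
\]
These are even probability measures, and $\frac{d}{dt}P_t=-\A*P_t$ in total variation norm. The Fourier transform of $P_t$ is $e^{-ta(\xi)}$, where $a(\xi)=\int(1-\cos\xi^\top z)\mu(z)\,dz$.

\subsection{Proof of Lemma \ref{lem:factor}}

Since $k=-q$ on $\{\|z\|>M\}$, the signed measure $D=k-\A$ equals
\[
D=k\,\I(\|z\|\leq M)+\gamma-\|\mu\|_1\delta_0 .
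\]
It is even, and $|D|$ has finite moments of all orders. Its total mass is $0$, as is true of $k$ and $\A$. Its matrix of second moments is $-\Sigma+\Sigma=0$. Thus $D$ annihilates all polynomials of degree at most $3$.

For $j\geq1$, $\gamma^{*j}$ is the $N_d(0,j\Sigma)$ density, and by scaling its fourth-order partial derivatives have $L^1$ norms at most $Cj^{-2}$. Taylor's formula gives
\[
(D*\gamma^{*j})(x)=\frac16\int\!\!\int_0^1(1-s)^3\,\big\{(z^\top\nabla)^4\gamma^{*j}\big\}(x-sz)\,ds\,D(dz).
\]
It follows that $\|D*\gamma^{*j}\|_1\leq C/\{(j+1)(j+2)\}$, and after enlarging $C$ this also holds for $j=0$. As $\mu=\gamma+q$, the measure $P_t$ is the convolution of $e^{-t}\sum_jt^j\gamma^{*j}/j!$ with another probability measure. Therefore
\[
\|D*P_t\|_1\leq Ce^{-t}\sum_{j\geq0}\frac{t^j}{(j+2)!}\leq C\min(1,t^{-2}).
\]
Hence
\[
F=\delta_0+\int_0^\infty D*P_t\,dt
\]
converges in total variation norm, is even, and has total mass $1$. Finally,
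\[
\A*F=\A-\int_0^\infty\frac{d}{dt}(D*P_t)\,dt=\A+D=k. \tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:LE}}

Inequality (\ref{LE}) is of Lane--Emden type. Green function conditions for such inequalities are known in many settings; see \cite{KV1999} and, for weighted graphs, \cite{Gu2026}. We give a direct proof for the operator at hand. The necessity part adapts a quotient argument in the manner of \cite{BC1998}.

\medskip\noindent
\emph{Comparison of $a$ and $\Lambda$.} Let $h\geq0$ be a nonzero integrable function with finite second moments. Then $\int(1-\cos\xi^\top z)h(z)\,dz\asymp\min(1,\|\xi\|^2)$ on $\R^d$. Indeed, this function of $\xi$ has a positive definite Hessian at $0$, is continuous and positive elsewhere, and has a positive limit at infinity by the Riemann--Lebesgue lemma. Apply this to $\gamma$ and to $|k|\,\I(\|z\|\leq M)$. Since the remaining contribution of $q$ is common to $a$ and $\Lambda$, we get $a\asymp\Lambda$ on $\R^d\setminus\{0\}$. Also, $a$ is bounded, and it is bounded away from $0$ on $\{\|\xi\|\geq1\}$.

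\medskip\noindent
\emph{Positivity.} Let $u\not\equiv0$ be a bounded continuous solution of (\ref{LE}), with infimum $u_*$. Then
\[
u(x)^2\leq(\A*u)(x)\leq\|\mu\|_1\{u(x)-u_*\}.
\]
Letting $u(x)\to u_*$ shows that $u_*=0$. If $u(x)=0$ at some point, then (\ref{LE}) gives $(\mu*u)(x)\leq0$. This is impossible because $\mu\geq\gamma>0$. Hence $u>0$.

\medskip\noindent
\emph{Necessity.} With $u$ as above, choose a nonzero continuous function $\chi$ of compact support with $0\leq\chi\leq u^2$. For $\lambda>0$, put $h=\int_0^\infty e^{-\lambda t}P_t*\chi\,dt$. This function is nonnegative, bounded and integrable, and $\A*h=\chi-\lambda h\leq\chi$. Moreover $h\leq u$, since for every $t_1$
\[
\int_0^{t_1}P_t*\chi\,dt\leq\int_0^{t_1}P_t*\A*u\,dt=u-P_{t_1}*u\leq u .
\]
Fix $x$ and let $\omega=h(x)/u(x)\in[0,1]$. For all $y$ we have $h(y)^2/u(y)\geq2\omega h(y)-\omega^2u(y)$, with equality at $y=x$. Consequently
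\[
\{\A*(h^2/u)\}(x)\leq2\omega(\A*h)(x)-\omega^2(\A*u)(x)\leq2\chi(x)-h(x)^2 .
\]
The function $h^2/u\leq h$ is integrable and $\A$ has total mass $0$, so the left side integrates to $0$. By Plancherel's theorem,
\[
(2\pi)^{-d}\int\frac{|\hat\chi(\xi)|^2}{\{\lambda+a(\xi)\}^2}\,d\xi=\int h^2\leq2\int\chi .
\]
Let $\lambda\downarrow0$. The Fourier transform $\hat\chi$ is continuous with $\hat\chi(0)>0$, so $a^{-2}$ is integrable near $0$. Hence the integral in (\ref{test}) is finite.

\medskip\noindent
\emph{Sufficiency.} Suppose that the integral in (\ref{test}) is finite. Let $\varphi$ be the $N_d(0,I_d)$ density and put $p_t=P_t*\varphi$. The Fourier transform of $p_t$ is the positive function $e^{-ta(\xi)-\|\xi\|^2/2}$. Hence $0<p_t(x)\leq p_t(0)$, and $p_t(0)\to0$ as $t\to\infty$. Define
\[
H(s)=\int_s^\infty p_t(0)\,dt,\qquad K(t)=\int_0^tH(s)\,ds .
\]
By Fourier inversion,
\[
H(0)=(2\pi)^{-d}\int\frac{e^{-\|\xi\|^2/2}}{a(\xi)}\,d\xi,\qquad K(\infty)=(2\pi)^{-d}\int\frac{e^{-\|\xi\|^2/2}}{a(\xi)^2}\,d\xi ,
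\]
and both are finite by the comparison of $a$ and $\Lambda$. The function $U=\int_0^\infty K(t)\,p_t\,dt$ is therefore positive, bounded and continuous. Integration by parts gives
\[
\A*U=-\int_0^\infty K(t)\,\frac{\partial p_t}{\partial t}\,dt=\int_0^\infty H(t)\,p_t\,dt ,
\]
the boundary terms vanishing because $K(0)=0$ and $p_t\to0$. On the other hand,
\[
U(x)^2\leq2K(\infty)^2\int_0^\infty p_s(x)\int_s^\infty p_t(x)\,dt\,ds\leq2K(\infty)^2\int_0^\infty H(s)\,p_s(x)\,ds .
\]
Thus $U^2\leq2K(\infty)^2\,\A*U$, and $u=U/\{2K(\infty)^2\}$ solves (\ref{LE}). \hfill$\square$

\end{appendices}

\end{document}
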